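# Anchored Variance-Reduced Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many trajectories are needed to find a policy with $\mathbb E\|\nabla J\|^2\le\epsilon^2$ under the assumptions of stochastic variance-reduced policy gradient (SVRPG). Let $d$ be the number of policy parameters and $W$ the bound on the variance of the importance weights. The best known guarantees are $O(\epsilon^{-3})$ and $\widetilde O(dW\epsilon^{-2})$. We give an algorithm that uses
$$O\big(\min\{(dW\log(dW))^{1/3}\,\epsilon^{-2},\ \epsilon^{-3}\}\big)$$
trajectories. We also prove that the cube root is optimal: for $\log W\lesssim d\lesssim W^2$ and small $\epsilon$, every learner needs $\Omega\big((dW)^{1/3}\epsilon^{-2}/\log^2W\big)$ trajectories. The lower bound holds for ordinary Markov Decision Processes (MDPs) with a known policy class. It also shows that $\epsilon^{-3}$ is optimal, up to logarithms, when the importance weights are unrestricted. The results are statistical: one step of the algorithm is an offline search whose running time can be exponential in $d$.

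## 1 Introduction

A Reinforcement Learning (RL) agent pays for its data by acting in an environment, and this interaction is often its scarcest resource. Policy gradient methods use the data to climb a non-concave performance function $J$. A basic measure of their efficiency is the number of trajectories needed to reach $\mathbb E\|\nabla J\|^2\le\epsilon^2$.

Papini et al. (2018) brought variance reduction to this problem with SVRPG. They proved convergence under bounds on the policy derivatives, on the variance of the gradient estimator, and on the variance $W$ of the importance weights. Later work has followed two routes. Reusing *gradients* gives $O(\epsilon^{-3})$ trajectories (Xu et al., 2020), even with no bound on the weights (Shen et al., 2019; Paczolay et al., 2026). Reusing *trajectories* gives $\widetilde O(\epsilon^{-2})$ (Montenegro et al., 2025). The second route controls the gradient error uniformly over the parameters, at the price of a factor $dW$.

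We show that most of this price can be avoided. Off-policy data need only provide coarse estimates of the *values* of policies. From these estimates we compute an anchor, a point from which little performance can be gained at a slope above $\epsilon$. A short run of variance-reduced ascent then finishes the job. Balancing the two phases replaces $dW$ by its cube root. This plan adapts a warm-start idea of Lowy et al. (2024) from private optimization. Our lower bound shows that no other way of interacting with the MDP does substantially better.

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. Section 6 reviews earlier work. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Policy Gradient

We consider an episodic MDP with horizon $H$ and discount factor $\gamma$. A trajectory $\tau$ records the states, the actions and the observed rewards $r_h\in[-R,R]$. Its return $\mathcal R(\tau)=\sum_{h<H}\gamma^hr_h$ is at most $\bar R=R\sum_{h<H}\gamma^h$ in absolute value.

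Policies have positive densities with respect to a fixed measure on the actions. The class $\{\pi_\theta:\theta\in\mathbb R^d\}$ is twice continuously differentiable in $\theta$. If $p_\theta$ is the trajectory density under $\pi_\theta$, then
$$J(\theta)=\mathbb E_{p_\theta}[\mathcal R(\tau)],\qquad \nabla J(\theta)=\mathbb E_{p_\theta}[\mathcal R(\tau)\nabla\log p_\theta(\tau)].$$
Scores and ratios of trajectory densities can be computed without knowing the transition model. We write $g(\tau|\theta)$ for an unbiased gradient estimator, such as REINFORCE or G(PO)MDP.

A *learner* knows the policy class, observes whole trajectories, and may choose its actions in any way. Its cost is the number of episodes it plays. Norms are Euclidean for vectors and spectral for matrices, and the variance of a vector is the trace of its covariance. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

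### 2.2 Variance-Reduced Policy Gradient

With $T$ updates, snapshot batches of size $N$ and mini-batches of size $B$, the main theorem of Papini et al. (2018) gives
$$\mathbb E\|\nabla J(\theta_A)\|^2=O(1/T+1/N+1/B).$$
The table lists the cost of reaching $\epsilon^2$ under this theorem and its successors, with the horizon and the regularity constants held fixed.

| Method | Trajectories |
|---|---|
| SVRPG (Papini et al., 2018) | $O(\epsilon^{-4})$ |
| SVRPG, refined analysis (Xu et al., 2019) | $O(\epsilon^{-10/3})$ |
| SRVR-PG (Xu et al., 2020) | $O(\epsilon^{-3})$ |
| DEF-PG (Paczolay et al., 2026) | $O(\epsilon^{-3})$, independent of $W$ |
| RT-PG (Montenegro et al., 2025) | $\widetilde O(dW\epsilon^{-2})$ |
| **Upper bound, Theorem 4.4** | $O(\min\{(dW\log(dW))^{1/3}\epsilon^{-2},\epsilon^{-3}\})$ |
| **Lower bound, in the range of Corollary 4.6(i)** | $\Omega((dW)^{1/3}\epsilon^{-2}/\log^2W)$ |

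## 3 Anchoring in Reinforcement Learning

The $\epsilon^{-3}$ term in the cost of recursive variance reduction is proportional to the initial performance gap. We would therefore like to shrink the gap first. Three obstacles stand in the way.

**Unbounded parameter space.** A nearly optimal policy may be arbitrarily far away, so a search over a bounded region cannot guarantee a small gap. We work instead with the *gap at slope* $\lambda$,
$$\Delta_\lambda(x)=\sup_{y\in\mathbb R^d}\{J(y)-J(x)-\lambda\|y-x\|\},$$
and reduce it by searching balls of decreasing radius.

**Heavy-tailed weights.** The searches use trajectories from a behavior policy $\pi_b$. Only a second-moment bound is available for the weights $\omega_\theta=p_\theta/p_b$, so we clip them:
$$\widehat J_{n,M}(\theta)=\frac1n\sum_{i=1}^n\mathcal R(\tau_i)\min\{\omega_\theta(\tau_i),M\},\qquad\tau_i\sim p_b. \tag{1}$$

**Distribution shift.** The cost of the ascent phase must not depend on $W$. Following Paczolay et al. (2026), we estimate gradient differences from an equal mixture of two consecutive policies:
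$$c(\tau|\theta,\theta')=\mathcal R(\tau)\,\frac{\nabla p_{\theta'}(\tau)-\nabla p_\theta(\tau)}{(p_\theta(\tau)+p_{\theta'}(\tau))/2},\qquad\tau\sim\frac{p_\theta+p_{\theta'}}2. \tag{2}$$

Algorithm 1, Anchored Variance-Reduced Policy Gradient (AVRPG), combines these tools. It uses the constants $G,F,V,W$ of Section 4, the absolute constant $C_0$ of Lemma A.1, and
$$K=\sqrt{H^2G^2+HF},\qquad L=\bar RK^2.$$
It also takes a bound $\Delta\in(0,2\bar R]$ on $\sup J-J(\theta_{\rm init})$. The choice $\Delta=2\bar R$ is always valid.

> **Algorithm 1: AVRPG**
>
> **Input:** initial parameter $\theta_{\rm init}$, accuracy $\epsilon$, target gap $\delta\in(0,\Delta]$. Set $\lambda=\epsilon/6$ and $\lambda_j=2^{-j}\lambda$.
>
> **Phase I (anchoring).** If $\delta=\Delta$, set $x_0=\theta_{\rm init}$ and skip this phase. Otherwise let $k$ be the least integer with $8^{k-1}\delta\ge\Delta$, and set $x_k=\theta_{\rm init}$. For $j=k-1,\dots,0$:
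>
> 1. Set $r_j=2\cdot16^j\delta/\lambda$, $D_j=d\log(3+2Kr_j)$, $n_j=\lceil C_0^2\bar R^2WD_j/(4^j\delta^2)\rceil$ and $M_j=\sqrt{Wn_j/D_j}$.
> 2. Sample $n_j$ new trajectories from $\pi_b$.
> 3. Let $x_j$ maximize $\widehat J_{n_j,M_j}(y)-\lambda_j\|y-x_{j+1}\|$ over $\|y-x_{j+1}\|\le r_j$, up to an additive error $\delta$.
>
> **Phase II (ascent).** Set $N=\lceil8V/\epsilon^2\rceil$, $m=B=\lceil\sqrt N\rceil$, $T=\lceil1344L\delta/\epsilon^2\rceil$ and $\alpha=1/(4L)$. Set $\theta_0=x_0$ and $\rho(\theta)=\lambda\sqrt{\lambda^2/L^2+\|\theta-x_0\|^2}$. For $t=0,\dots,T-1$:
>
> 4. If $m$ divides $t$, let $v_t$ be the mean of $N$ new samples of $g(\cdot|\theta_t)$. Otherwise let $v_t$ be $v_{t-1}$ plus the mean of $B$ new samples of $c(\cdot|\theta_{t-1},\theta_t)$.
> 5. Set $\theta_{t+1}=\theta_t+\alpha(v_t-\nabla\rho(\theta_t))$.
>
> **Return** $\theta_A$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

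The correction term has the following properties.

**Lemma 3.1.** *Under Assumption 4.1, the estimator (2) has mean $\nabla J(\theta')-\nabla J(\theta)$ and satisfies $\|c(\tau|\theta,\theta')\|\le L\|\theta'-\theta\|$ for every $\tau$. In particular, $J$ is $L$-smooth.*

## 4 Convergence Guarantees of AVRPG

We make three assumptions. Each is implied by its counterpart in Papini et al. (2018).

**Assumption 4.1** (Policy derivatives). There are $G,F>0$ such that $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le F$ for all $\theta,s,a$.

Entrywise bounds $G',F'$, as in the original paper, give this with $G=\sqrt d\,G'$ and $F=dF'$. All our comparisons between rates use the normalization of Assumption 4.1.

**Assumption 4.2** (Gradient variance). $\operatorname{Var}_{p_\theta}[g(\cdot|\theta)]\le V$ for all $\theta$.

**Assumption 4.3** (Weight variance). There are a known policy $\pi_b$ and a constant $W\ge2$ such that $\operatorname{Var}_{p_b}[\omega_\theta]\le W$ for all $\theta$.

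The original assumption is displayed for all pairs $\theta_1,\theta_2\in\mathbb R^d$, so it allows $\pi_b=\pi_{\theta_{\rm init}}$. We need only one behavior policy, which may lie outside the class.

**Theorem 4.4** (Convergence of AVRPG). *Let Assumptions 4.1–4.3 hold and let $0<\epsilon\le\sqrt V$. Set*
$$\Lambda=\log\Big(3+\frac{dW\bar RK}{\sqrt V}\Big),\qquad\delta=\min\Big\{\Delta,\ \epsilon\Big(\frac{\bar R^2dW\Lambda}{L\sqrt V}\Big)^{1/3}\Big\}.$$
*Then Algorithm 1 returns $\theta_A$ with $\mathbb E\|\nabla J(\theta_A)\|^2\le\epsilon^2$, and the number of trajectories it samples is at most*
$$\frac C{\epsilon^2}\left(V+\min\Big\{\big(\bar R^2L^2V\,dW\Lambda\big)^{1/3},\ \frac{\Delta L\sqrt V}{\epsilon}\Big\}\right).$$
*The second entry of the minimum is attained with $\delta=\Delta$, without Assumption 4.3.*

The proof is in Appendix A. For REINFORCE one may take $V=\bar R^2K^2$, and the bound becomes
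$$C\,\frac{\bar R^2K^2}{\epsilon^2}\min\Big\{(dW\log(dW))^{1/3},\ \frac{\bar RK}\epsilon\Big\}.$$
Three features of this bound are worth noting: I) for a fixed problem it is $O(\epsilon^{-2})$, with no factor $\log(1/\epsilon)$; II) it is smaller than $dW\epsilon^{-2}$ by a factor of about $(dW)^{2/3}$; III) it never exceeds $O(\epsilon^{-3})$, and it is smaller until $dW$ reaches about $\epsilon^{-3}$, whereas a bound linear in $dW$ stops helping at $dW\approx\epsilon^{-1}$.

The next theorem shows that the cube root is a property of the problem.

**Theorem 4.5** (Lower bound). *There are absolute constants $C_*,c_*>0$ with the following property. Let $W\ge2$, $\epsilon>0$ and positive integers $d,\ell$ satisfy*
$$C_*\log W\le d\le\ell^2,\qquad C_*\ell^3\le dW,\qquad\epsilon\le\frac{c_*}{d\ell\log W}.$$
*Then there are a policy class on $\mathbb R^d$ and a finite family of MDPs, with finite state and action spaces and $H=R=1$, such that:*

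1. *Assumptions 4.1 and 4.2 hold with $G=F=V=1$. Every importance weight between two policies of the class is at most $W$, and hence so is its variance.*
2. *Every learner that plays at most $c_*\ell/(\epsilon^2\log^2W)$ episodes has $\mathbb E\|\nabla J(\widehat\theta)\|^2>\epsilon^2$ on some MDP of the family, where $\widehat\theta$ is its output.*

The proof is in Appendix B. The hard instances satisfy the original assumptions of SVRPG, including the one on all pairs of policies.

**Corollary 4.6.** *Let $H=R=G=F=V=1$.*

*(i) Suppose $C\log W\le d\le cW^2$ and $\epsilon\le c/(d^{4/3}W^{1/3}\log W)$. Then the minimax number of trajectories lies between*
$$c\,\frac{(dW)^{1/3}}{\epsilon^2\log^2W}\qquad\text{and}\qquad C\,\frac{(dW\log W)^{1/3}}{\epsilon^2}.$$

*(ii) Without Assumption 4.3, $\Omega(\epsilon^{-3}/\log^4(1/\epsilon))$ trajectories are necessary, already in dimension $O(\log(1/\epsilon))$.*

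*Proof.* For (i), apply Theorem 4.4, and apply Theorem 4.5 with $\ell=\lfloor(dW/C_*)^{1/3}\rfloor$. The condition $d\le\ell^2$ holds if $d\le W^2/(64C_*^2)$. For (ii), take $\ell=\lfloor c/(\epsilon\log^2(1/\epsilon))\rfloor$, $W=\ell^3$ and $d=\lceil C_*\log W\rceil$, with $c$ and $\epsilon$ small. ∎

## 5 Remarks on AVRPG

### 5.1 Choice of the Behavior Policy

If the action set $\mathcal A$ is finite, the uniform policy gives $\omega_\theta\le|\mathcal A|^H$. Assumption 4.1 alone then yields $O(\epsilon^{-2})$ trajectories, with a constant that contains $|\mathcal A|^{H/3}$. This covers softmax policies with bounded features, for which a bound over all pairs of policies generally fails.

### 5.2 Computational Cost

Step 3 maximizes a known Lipschitz function over a ball and requires no interaction. It can be done on a finite grid, which also makes the choice of $x_j$ measurable. The size of the grid is polynomial in $1/\epsilon$ for fixed $d$, but exponential in $d$. The earlier methods in the table need no such search. We improve their trajectory complexity and make no claim about running time.

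### 5.3 Range of the Lower Bound

The two bounds in Corollary 4.6(i) differ by a factor $O(\log^{7/3}W)$. We do not prove that $(dW)^{1/3}$ is optimal outside the stated range, in particular when $d\gg W^2$. We have not optimized the dependence on $H$.

## 6 Related Work

Xu et al. (2019) sharpened the analysis of SVRPG. Shen et al. (2019) and Xu et al. (2020) reached $O(\epsilon^{-3})$ with recursive estimators in the style of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Paczolay et al. (2026) obtained that rate with defensive importance sampling and no assumption on the weights. Phase II uses their estimator and a standard analysis (Li et al., 2021), and only adds a penalty. They also prove an $\Omega(\epsilon^{-3})$ bound in a black-box model that hides states and actions and lets rewards depend on $\theta$. They point out that it does not directly cover MDPs. Corollary 4.6(ii) does cover them, with a logarithmic loss.

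The best previous dependence on $\epsilon$ is due to Montenegro et al. (2025), who reuse all past trajectories and bound the gradient error by a covering argument. Uniform convergence of importance-weighted values goes back at least to Peshkin and Shelton (2002), and clipping of weights is classical (Ionides, 2008). Cesani et al. (2026) give nearly minimax rates for global optimality, which is a different criterion.

The closest precedent for Theorem 4.4 is Lowy et al. (2024). Building on Nesterov (2012), they start a private version of SPIDER from an approximate global minimizer. The two-phase plan, and the balance that produces a cube root of $d$ in supervised learning, are theirs. Their search runs over a known compact set that contains a near-minimizer. We have no such set and our weights are heavy-tailed. The gap $\Delta_\lambda$ that we use in its place comes from the variational principle of Ekeland (1974). Shrinking the search region while raising the slope resembles the trapping methods of Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023).

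The lower bound borrows three ideas: chains of hidden directions (Carmon et al., 2020; Arjevani et al., 2023), periodic instances that leave no easy stationary point (Hollender and Zampetakis, 2023), and signed hashing (Charikar et al., 2002). The oracle arguments in those works do not apply to a learner that sees trajectories, because one trajectory carries information about every policy. Appendix B bounds this leakage in terms of $W$.

## 7 Conclusion

Under the assumptions of SVRPG, about $(dW)^{1/3}\epsilon^{-2}$ trajectories suffice to find a stationary policy. In the range of Corollary 4.6(i), this many are also necessary, up to logarithms of $W$. Two questions remain open: the optimal rate for $d\gg W^2$, and whether the cube root can be attained in time polynomial in $d$.

## A Proofs for the Upper Bound

### Definitions

For a real random variable $X$, let $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. Let $u_+=\max\{u,0\}$. By Assumption 4.1, $\log p_\theta(\tau)$ is $HG$-Lipschitz in $\theta$, and its gradient is $HF$-Lipschitz. In particular $p_{\theta'}\le e^{HG\|\theta'-\theta\|}p_\theta$, which justifies differentiation under the integral. By Assumption 4.3, $\mathbb E_{p_b}\omega_\theta^2\le2W$.

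### Basic Lemmas

*Proof of Lemma 3.1.* Integrating (2) against the mixture gives the stated mean. Let $s$ and $s'$ be the scores of $\tau$ at $\theta$ and $\theta'$, and let
$$u=\frac{p_{\theta'}-p_\theta}{p_{\theta'}+p_\theta}=\tanh\Big(\frac12\log\frac{p_{\theta'}}{p_\theta}\Big).$$
Then $|u|\le HG\|\theta'-\theta\|/2$ and $c=\mathcal R\,[(s'-s)+u(s'+s)]$. Hence $\|c\|\le\bar R(HF+H^2G^2)\|\theta'-\theta\|$. ∎

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Fix a ball $\mathcal B$ of radius $r$ and an integer $n\ge1$. Let $D=d\log(3+2Kr)$ and $M=\sqrt{Wn/D}$. Then*
$$\Big\|\sup_{\theta\in\mathcal B}|\widehat J_{n,M}(\theta)-J(\theta)|\Big\|_{L^2}\le C_0\bar R\sqrt{WD/n}.$$

*Proof.* Let $f_\theta=\mathcal R\min\{\omega_\theta,M\}$. Since $(\omega-M)_+\le\omega^2/(4M)$, the bias $|\mathbb Ef_\theta-J(\theta)|$ is at most $\bar RW/M=\bar R\sqrt{WD/n}$.

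Say that a function $f$ has *size* $a$ if $|f|\le aM$ and $\mathbb Ef^2\le4a^2W$. Each $f_\theta$ has size $\bar R$. The map $\theta\mapsto\log\min\{\omega_\theta,M\}$ is $K$-Lipschitz, and $|u-v|\le\max\{u,v\}\,|\log u-\log v|$ for $u,v>0$. Hence $f_\theta-f_{\theta'}$ has size $\bar RK\|\theta-\theta'\|$.

Let $Z(f)$ be the empirical mean of $f$ minus its expectation. Take at most $e^u$ functions of size $a$, where $u\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-z}$,
$$\max|Z(f)|\le Ca\big(\sqrt{W(u+z)/n}+M(u+z)/n\big).$$
Integrating over $z\ge0$ with $u=(i+1)D$ gives
$$\big\|\max|Z(f)|\big\|_{L^2}\le Ca\,(i+1)\sqrt{WD/n}. \tag{3}$$

For $i\ge0$, choose a $2^{-i}/K$-net $\mathcal N_i$ of $\mathcal B$ with at most $(1+2^{i+1}Kr)^d\le e^{(i+1)D}$ points. For $i\ge1$, link each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$. The difference of the two linked functions has size $2^{1-i}\bar R$. Apply (3) to $\mathcal N_0$ and to the links at each level. By telescoping along the links, and by continuity in $\theta$,
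$$\Big\|\sup_{\mathcal B}|Z(f_\theta)|\Big\|_{L^2}\le C\bar R\sqrt{WD/n}\,\sum_{i\ge0}(i+1)2^{-i}.$$
Adding the bias completes the proof. ∎

### Ancillary Lemmas

**Lemma A.2** (Anchoring). *Phase I returns $x_0$ with $\mathbb E\Delta_\lambda(x_0)\le21\delta$. If $\delta<\Delta$, it samples at most $C\bar R^2dW\log(3+K\delta/\epsilon)/\delta^2$ trajectories.*

*Proof.* The case $\delta=\Delta$ is immediate, so let $\delta<\Delta$. Define
$$a_j=\Delta_{\lambda_j}(x_j),\qquad t_j=(\lambda_j-\lambda_{j+1})r_j=8^j\delta,\qquad e_j=\delta+2\sup|\widehat J_{n_j,M_j}-J|,$$
where the supremum is over the ball of stage $j$. The data of this stage are independent of $x_{j+1}$, so Lemma A.1 gives $\|e_j\|_{L^2}\le3\cdot2^j\delta$.

Let $\Psi(y)=J(y)-\lambda_j\|y-x_{j+1}\|$. Every $y$ in the ball, including its center, satisfies $\Psi(y)\le\Psi(x_j)+e_j$. For $y$ outside the ball, the definition of $a_{j+1}$ gives
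$$\Psi(y)\le J(x_{j+1})+a_{j+1}-t_j=\Psi(x_{j+1})+a_{j+1}-t_j\le\Psi(x_j)+e_j+a_{j+1}-t_j.$$
By the triangle inequality, $J(y)-J(x_j)-\lambda_j\|y-x_j\|\le\Psi(y)-\Psi(x_j)$ for all $y$. Therefore
$$a_j\le e_j+(a_{j+1}-t_j)_+ .$$

We unroll this recursion using $(u+v-t)_+\le(u-t)_++v$ for $v\ge0$. Since $a_k\le\Delta\le t_{k-1}$, the last term vanishes and
$$a_0\le e_0+\sum_{j=0}^{k-2}(e_{j+1}-t_j)_+ .$$
Using $(e-t)_+\le e^2/(4t)$, we obtain
$$\mathbb Ea_0\le3\delta+\sum_{j\ge0}\frac{9\cdot4^{j+1}\delta^2}{4\cdot8^j\delta}=21\delta.$$

For the cost, note that $2^j\delta\le8^{k-1}\delta<8\Delta\le16\bar R$. Rounding $n_j$ up therefore costs only a constant factor. Also $D_j\le Cd\,(j+\log(3+K\delta/\epsilon))$. Summing these bounds with the weights $4^{-j}$ gives the claim. ∎

**Lemma A.3** (Ascent). *If $\mathbb E\Delta_\lambda(x_0)\le21\delta$ and $\epsilon\le\sqrt V$, then $\mathbb E\|\nabla J(\theta_A)\|^2\le\epsilon^2$. Phase II samples at most $C(V/\epsilon^2+\delta L\sqrt V/\epsilon^3)$ trajectories.*

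*Proof.* Condition on $x_0$ and let $\Phi=J-\rho$. The penalty satisfies
$$\|\nabla\rho\|\le\lambda,\qquad\|\nabla^2\rho\|\le L,\qquad\rho(\theta)\ge\lambda\|\theta-x_0\|,\qquad\rho(x_0)=\lambda^2/L.$$
So $\Phi$ is $2L$-smooth, and $\sup\Phi-\Phi(x_0)\le\Delta_\lambda(x_0)+\lambda^2/L$.

Let $\xi_t=v_t-\nabla J(\theta_t)$, so that $\theta_{t+1}-\theta_t=\alpha(\nabla\Phi(\theta_t)+\xi_t)$. We use smoothness, the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, and $1/(2\alpha)-L=L$. They give
$$\Phi(\theta_{t+1})\ge\Phi(\theta_t)+\frac\alpha2\|\nabla\Phi(\theta_t)\|^2-\frac\alpha2\|\xi_t\|^2+L\|\theta_{t+1}-\theta_t\|^2. \tag{4}$$

If $m$ divides $t$, then $\mathbb E\|\xi_t\|^2\le V/N$. Otherwise $\xi_t-\xi_{t-1}$ has conditional mean zero by Lemma 3.1, and
$$\mathbb E\|\xi_t\|^2\le\mathbb E\|\xi_{t-1}\|^2+\frac{L^2}B\,\mathbb E\|\theta_t-\theta_{t-1}\|^2.$$
Each step contributes to at most $m=B$ of these errors, so
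$$\sum_{t<T}\mathbb E\|\xi_t\|^2\le\frac{TV}N+L^2\sum_{t<T}\mathbb E\|\theta_{t+1}-\theta_t\|^2.$$

Sum (4) over $t$. The step terms can be dropped because $\alpha L^2/2\le L$. This leaves
$$\mathbb E\|\nabla\Phi(\theta_A)\|^2\le\frac{8L\Delta_\lambda(x_0)+8\lambda^2}T+\frac VN.$$
Now use $\|\nabla J\|^2\le2\|\nabla\Phi\|^2+2\lambda^2$ and average over $x_0$:
$$\mathbb E\|\nabla J(\theta_A)\|^2\le\frac{336L\delta}T+\frac{2V}N+18\lambda^2\le\frac{\epsilon^2}4+\frac{\epsilon^2}4+\frac{\epsilon^2}2.$$
The number of trajectories is at most $\lceil T/m\rceil N+TB\le N+2Tm$, which has the stated order. ∎

### Main Theorem

*Proof of Theorem 4.4.* Accuracy follows from Lemmas A.2 and A.3. Let $\delta_*$ be the second entry in the definition of $\delta$.

If $\delta=\Delta$, Phase I samples nothing and Assumption 4.3 is not used. Otherwise $\delta=\delta_*$. Then $K\delta/\epsilon=(\Lambda\,dW\bar RK/\sqrt V)^{1/3}$, so $\log(3+K\delta/\epsilon)\le C\Lambda$. Phase I then costs at most
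$$C\bar R^2dW\Lambda/\delta_*^2=C\delta_*L\sqrt V/\epsilon^3.$$

In both cases the total is at most $C(V/\epsilon^2+\min\{\Delta,\delta_*\}L\sqrt V/\epsilon^3)$. Finally, $\delta_*L\sqrt V/\epsilon=(\bar R^2L^2V\,dW\Lambda)^{1/3}$. ∎

## B Proofs for the Lower Bound

We build a landscape with a ridge that passes through $\ell$ secret points, so that every nearly stationary point reveals the last secret. We then realize this landscape as the performance of a policy class. Finally we show that the secrets must be learned one after another.

### Definitions

Auxiliary notation is local to this appendix. The absolute constants are fixed in the order $C_1,M,C_2,C_3,C_4,c_1$, followed by $C_*$ large and $c_*$ small.

Let $b=\lfloor(d-1)/4\rfloor$ and $Q=\lfloor W/3\rfloor$. For large $C_*$, the hypotheses of Theorem 4.5 make $\ell$ and $b/\log Q$ exceed any prescribed constant. They also give
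$$b\le\ell^2,\qquad bQ\ge12\ell^3,\qquad Q\ge12\ell. \tag{5}$$

**Secrets.** Choose a code $\mathcal C\subset\{\pm b^{-1/2}\}^b$ with pairwise distances at least $1$ and $|\mathcal C|\ge e^{b/8}$. A greedy choice works, because by Hoeffding's inequality a Hamming ball of radius $b/4$ contains at most a fraction $e^{-b/8}$ of the cube. An instance is indexed by $\sigma_1,\dots,\sigma_\ell\in\mathcal C$. Set $\sigma_t=0$ for all other integers $t$.

**Keys.** For an integer $M$ fixed below, let $t_0=-2M-1$ and $I=\{t_0,\dots,\ell\}$. We may assume $|I|\le2\ell$. A *key* is a pair $\kappa=(t,\sigma)\in I\times(\mathcal C\cup\{0\})$, and its parity is that of $t$. The *true keys* are $\kappa_t=(t,\sigma_t)$ for $t\in I$.

**Gates.** Fix a smooth nonincreasing function $\beta$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and satisfies $\beta(r)+\beta(1-r)=1$. Let $\beta_{u,v}(r)=\beta((r-u)/(v-u))$. When $u$ and $v-u$ are at least $0.1$, the gradient and Hessian of $\beta_{u,v}(\|\cdot\|)$ are bounded by an absolute constant in every dimension.

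The variables are $x\in\mathbb R$ and $y=(y^{[0]},y^{[1]})\in\mathbb R^b\times\mathbb R^b$, with block indices read modulo $2$. For $\kappa=(t,\sigma)$, define
$$\begin{aligned}
P_\kappa&=\beta_{0.4,0.6}(|x-t|)\ \beta_{0.1,0.2}(\|y^{[t]}-\sigma\|)\ \beta_{2,3}(\|y^{[t+1]}\|),\\
U_\kappa&=\beta_{0.6,0.7}(|x-t|)\ \beta_{0.2,0.3}(\|y^{[t]}-\sigma\|)\ \beta_{3,4}(\|y^{[t+1]}\|),\\
X_\kappa&=\beta_{0.7,0.8}(|x-t|)\ \beta_{0.3,0.4}(\|y^{[t]}-\sigma\|)\ \beta_{4,5}(\|y^{[t+1]}\|).
\end{aligned}$$
Each gate equals $1$ on the support of the previous one. For distinct keys of the same parity, the supports of $X_\kappa$ are disjoint.

**The ridge.** Let $\mu=\beta_{-0.3,0.3}$ and
$$\zeta_t(x)=\mu(x-t)\,\sigma_{t-1}+(1-\mu(x-t))\,\sigma_{t+1}.$$
For $|x-t|\le0.7$, let $\zeta(x)\in\mathbb R^{2b}$ have block $[t]$ equal to $\sigma_t$ and block $[t+1]$ equal to $\zeta_t(x)$. These definitions agree where the intervals overlap. Put
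$$E_t=30-\|y^{[t]}-\sigma_t\|^2-\|y^{[t+1]}\|^2+2\langle y^{[t+1]},\zeta_t(x)\rangle.$$
On the support of $U_{\kappa_t}$ we have $0<E_t\le38$ and $\nabla_yE_t=-2(y-\zeta(x))$.

At most two of these supports contain any given point. Hence $|\partial_x\sum_t30\,U_{\kappa_t}E_t|\le C_1$ for an absolute constant $C_1$ that does not depend on $M$. Fix an integer $M\ge C_1+5$.

Let $q$ be the even function with $q(0)=0$ and $q'(u)=\int_0^u\beta_{M,M+1}(|r|)\,dr$. For $u\ge0$ it satisfies $\min\{u,M\}\le q'(u)\le\min\{u,M+1\}$. For any vector $u$, it follows that
$$\sum_iu_i\,q'(u_i)\ge\|u\|\min\{\|u\|,M\}. \tag{6}$$
With $A(x)=3M(x-t_0+1)$, define
$$\psi=\sum_{t\in I}\big(A(x)P_{\kappa_t}+30\,U_{\kappa_t}E_t\big),\qquad\Psi_0(x,y)=-q(x+M+1)-\sum_{i=1}^{2b}q(y_i)+\psi(x,y).$$
Note that $A>0$ on the support of each $P_{\kappa_t}$, and that $|\psi|\le C\ell$.

### Basic Lemmas

**Lemma B.1.** *Outside the support of $P_{\kappa_\ell}$, we have $\|\nabla\Psi_0\|\ge0.1$.*

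*Proof.* *Case 1: $x>-1$ and the point lies in the support of no $P_{\kappa_t}$.* Then $\partial_x\Psi_0\le-M+C_1\le-5$.

In the other cases, either $x\le-1$ or the point lies in the support of some $P_{\kappa_t}$ with $t<\ell$. In particular $x<\ell$. Let $r=\|y-\zeta(x)\|$.

*Case 2: $r>0.1$.* Let $\partial$ denote the derivative in $y$ along the unit vector $(y-\zeta(x))/r$. For $|x-t|\le0.7$, every factor of $P_{\kappa_t}$ and $U_{\kappa_t}$ has $\partial\le0$. For the second factor, this is because block $[t]$ of $\zeta(x)$ is $\sigma_t$. The third factor varies only where $\|y^{[t+1]}\|\ge2>\|\zeta_t(x)\|$, and there $\langle y^{[t+1]},y^{[t+1]}-\zeta_t(x)\rangle>0$. Also $\partial E_t=-2r$. So every summand of $\psi$ has $\partial\le0$.

If $x\le-1$, then $\zeta(x)=0$, and (6) gives $\partial\Psi_0\le-\min\{r,M\}<-0.1$. Otherwise the point lies in the support of some $P_{\kappa_t}$, where $U_{\kappa_t}=1$ and $\|y\|<4$. Then $\partial\Psi_0\le4-60r<-2$.

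*Case 3: $r\le0.1$.* For every $t$ with $|x-t|\le0.7$, the two factors of $P_{\kappa_t}$ that involve $y$ equal $1$. Thus $\partial_x\sum_tAP_{\kappa_t}=(AS)'(x)$, where $S(x)=\sum_{t\in I}\beta_{0.4,0.6}(|x-t|)$.

The function $S$ is nondecreasing on $(-\infty,\ell]$ and equals $1$ on $[t_0,\ell]$. If $x<t_0$, then $-q'(x+M+1)\ge M$ and $(AS)'\ge0$. If $x\ge t_0$, then $-q'(x+M+1)\ge-M-1$ and $(AS)'=3M$. Either way, $\partial_x\Psi_0\ge M-C_1\ge5$. ∎

The function $\Psi_0$ is unbounded, whereas a performance function is bounded. We therefore place a copy of $\pm\Psi_0$ at each critical point of a periodic function.

Let $Z=C_2\ell$ and $\chi(v)=\beta_{1,Z/4}(\|v\|)$. Choose $C_2$ so large that:

- $Z/2>M+1$;
- $\sup|\psi|\cdot\sup\|\nabla\chi\|\le1/2$;
- $|x+M+1|\le Z/3$ and $\|y\|\le Z/3$ on the support of every $X_\kappa$.

Let $\varphi(u)=q(Z/2)-q(u)$ for $|u|\le Z/2$, and extend it by $\varphi(u+Z)=-\varphi(u)$. The extension is smooth because $q$ is affine near $\pm Z/2$. For $\vartheta\in\mathbb R^d$, put $\Phi^*(\vartheta)=\sum_{i=1}^d\varphi(\vartheta_i)$.

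Tile $\mathbb R^d$ by cubes of side $Z$ centered at the points $z\in Z\mathbb Z^d$. On such a cube,
$$\Phi^*(\vartheta)=\text{const}-\sum_i(-1)^{z_i/Z}\,q(\vartheta_i-z_i).$$
Since $d\ge4b+1$, some $2b+1$ of the signs $(-1)^{z_i/Z}$ share a value $s_z$. Fix such a set of coordinates for each cube, independently of the secrets. Write these coordinates of $\vartheta-z$ as $(x+M+1,y)$, and write the remaining ones as $v$. Define
$$\Psi(\vartheta)=\Phi^*(\vartheta)+s_z\,\chi(v)\,\psi(x,y).$$
The second term vanishes near the boundary of the cube, so $\Psi$ is smooth.

**Lemma B.2.** *There is a map $\widehat\sigma:\mathbb R^d\to\mathcal C$, independent of the secrets, such that $\|\nabla\Psi(\vartheta)\|<0.1$ implies $\widehat\sigma(\vartheta)=\sigma_\ell$.*

*Proof.* If $\|v\|\ge1$, then (6) gives $\|\nabla_v\Psi\|\ge1-1/2$. If $\|v\|<1$, then $\nabla_{x,y}\Psi=s_z\nabla\Psi_0$. By Lemma B.1, a gradient of norm below $0.1$ thus forces $\|y^{[\ell]}-\sigma_\ell\|\le0.2$. Let $\widehat\sigma(\vartheta)$ be a codeword nearest to $y^{[\ell]}$. ∎

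### Ancillary Lemmas

**Features.** For a key $\kappa=(t,\sigma)$, define on each cube
$$\begin{aligned}
\Phi^0_\kappa&=s_z\chi(v)\big[A(x)P_\kappa+30\,U_\kappa\,(30-\|y^{[t]}-\sigma\|^2-\|y^{[t+1]}\|^2)\big],\\
(\Phi^1_\kappa,\dots,\Phi^{2b}_\kappa)&=60\,s_z\chi(v)\,U_\kappa\cdot\big(\mu(x-t)\,y^{[t+1]},\ (1-\mu(x-t))\,y^{[t+1]}\big),\\
Y_\kappa&=X_\kappa\,\beta_{Z/4,Z/3}(\|v\|).
\end{aligned}$$
These are smooth functions on $\mathbb R^d$ that do not depend on the secrets. The gate $Y_\kappa$ equals $1$ on the support of each $\Phi^i_\kappa$. Let $w_t=(1,\sigma_{t-1},\sigma_{t+1})$, with entries indexed by $0,\dots,2b$. Then
$$\Psi=\Phi^*+\sum_{t\in I}\sum_{i=0}^{2b}w_{t,i}\,\Phi^i_{\kappa_t}. \tag{7}$$
Set $k_*=C_3d\ell$, $k_0=C_3\ell$, and $k_i=C_3$ for $i\ge1$. For large $C_3$, the values, gradients and Hessians of $\Phi^*/k_*$ and of all $\Phi^i_\kappa/k_i$ have norm at most $1/2$.

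**States and actions.** Episodes have one step. The state $(h,\xi,p,i)$ has independent components:

- $h$ is a uniformly random map from keys to $\{1,\dots,Q\}$;
- $\xi$ is a uniformly random map from keys to $\{\pm1\}$;
- $p$ is a uniformly random parity;
- $i\in\{*,0,1,\dots,2b\}$ has probabilities $\nu_*=\nu_0=1/3$ and $\nu_i=1/(6b)$ for $i\ge1$.

An action is a pair $(a,e)\in\{1,\dots,Q\}\times\{\pm1\}$. We call $a$ the *bucket*.

**Policies.** If $i=*$, let $u_a=0$ and $f=\Phi^*/k_*$. Otherwise let
$$u_a=\sum_\kappa Y_\kappa\mathbf 1\{h(\kappa)=a\},\qquad f=\sum_\kappa\xi(\kappa)\,\Phi^i_\kappa/k_i,$$
where both sums run over the keys of parity $p$. Near any point, at most one key contributes. With $\Gamma=C_4\log Q$ and $\vartheta=\theta/\Gamma$, define
$$\pi_\theta(a,e\,|\,h,\xi,p,i)=\frac{Q^{u_a(\vartheta)}}{\sum_{a'}Q^{u_{a'}(\vartheta)}}\cdot\frac{1+ef(\vartheta)}2 .$$

**Rewards.** Let $\eta=20\Gamma\epsilon$ and $\varpi=\frac Q{2Q-1}(1-1/Q)^{|I|-1}$. By (5), $\varpi\ge1/4$. The reward takes values $\pm1$, and its mean is:

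- $3e\eta k_*$, if $i=*$;
- $2e\,\xi(\kappa_t)\,\eta k_iw_{t,i}/(\nu_i\varpi)$, if $i\ne*$ and $\kappa_t$ is the only true key that $h$ maps to $a$;
- $0$ otherwise.

In absolute value, the mean is at most $C\eta d\ell$ for $i=*$, at most $C\eta\ell$ for $i=0$, and at most $C\eta\sqrt b\le C\eta\ell$ for $i\ge1$. Since $\eta d\ell\le Cc_*$, all means lie in $[-1/2,1/2]$ for small $c_*$. Only the rewards depend on the secrets.

**Lemma B.3.** *For large $C_4$, claim 1 of Theorem 4.5 holds, and $J(\theta)=\eta\Psi(\theta/\Gamma)$.*

*Proof.* As a function of $\vartheta$, $\log\pi$ has gradient norm at most $C\log Q$ and Hessian norm at most $C\log^2Q$. Rescaling by $\Gamma$ gives $G=F=1$, and then $V=1$ for REINFORCE.

Each bucket has probability between $1/(2Q-1)$ and $Q/(2Q-1)$. Each sign has probability between $1/4$ and $3/4$. So all importance weights are at most $3Q\le W$.

States with $i=*$ contribute $\eta\Phi^*$ to $J$. Now fix $\vartheta$, $p$ and $i\ne*$. If no key of parity $p$ has $\Phi^i_\kappa(\vartheta)\ne0$, then $e$ has mean zero, and so does the reward. Otherwise there is exactly one such key $\kappa$. Given the state, $e$ is independent of $a$ and has mean $\xi(\kappa)\Phi^i_\kappa/k_i$.

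Averaging over $\xi$ removes the contribution of every true key other than $\kappa$. If $\kappa=\kappa_t$, then $Y_\kappa=1$, so its bucket is chosen with probability $Q/(2Q-1)$. That bucket contains no other true key with probability $(1-1/Q)^{|I|-1}$. The expected reward is therefore $2\eta w_{t,i}\Phi^i_{\kappa_t}/\nu_i$. The pair $(p,i)$ has probability $\nu_i/2$, and summing over these pairs gives $\eta$ times (7). ∎

From now on the secrets are independent and uniform on $\mathcal C$. An episode *hits* a key $\kappa$ if the chosen bucket is $h(\kappa)$. Set
$$n_1=\lfloor c_1/\eta^2\rfloor,\qquad n_0=\lfloor n_1b/(2\ell^2)\rfloor,\qquad n=\lfloor\ell n_1/2\rfloor.$$
For small $c_*$ we have $n_1\ge12\ell^2$. Together with (5), this gives
$$\max\{3b,\ 6n/Q\}\le\frac{n_1b}{4\ell^2}\le n_0\le\frac{n_1}2. \tag{8}$$

The next lemma says that a learner cannot hit many candidate keys often, even though it sees $h$ before acting.

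**Lemma B.4.** *Fix $t$. With probability at least $1-2^{-b}$ over the states of $n$ episodes, the following holds for every sequence of buckets: fewer than $Q^2$ keys $(t,\sigma)$ with $\sigma\in\mathcal C$ receive $n_0$ or more hits.*

*Proof.* Fix $Q^2$ such keys and a sequence of buckets. Their total number of hits is binomial, with mean $Qn\le Q^2n_0/6$. A binomial variable $X$ satisfies the Chernoff bound $\Pr(X\ge u)\le2^{-u}$ for $u\ge6\,\mathbb EX$. So the total reaches $Q^2n_0$ with probability at most $2^{-Q^2n_0}$.

By (8), there are at most $2^{bQ^2}\le2^{Q^2n_0/3}$ sets of keys, and $Q^n\le2^{Q^2n_0/6}$ sequences of buckets. A union bound gives a failure probability of at most $2^{-Q^2n_0/2}\le2^{-b}$. ∎

**Lemma B.5.** *For small $c_1$ and any learner, the probability that $\kappa_\ell$ receives $n_0$ hits within $n$ episodes is at most $1/4$.*

*Proof.* For $1\le t\le\ell$, let $T_t$ be the episode in which $\kappa_t$ receives its $n_0$-th hit, with $T_t=\infty$ if there is none. Call $t$ *early* if $T_t\le n$ and $\kappa_{t-1}$ has at most $n_1$ hits by episode $T_t$.

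*Step 1: success requires an early index.* Suppose that $T_\ell\le n$ and no index is early. Working backward from $\ell$, we get $T_t-T_{t-1}>n_1-n_0\ge n_1/2$ for $t\ge2$, and $T_1>n_1$. Then $T_\ell>n$, a contradiction.

Let $\mathcal E_t$ be the event that $t$ is early and, if $t<\ell$, that $\kappa_{t+1}$ has at most $n_0$ hits by episode $T_t$. If early indices exist, take one with the smallest $T_t$. Then $\mathcal E_t$ holds, since otherwise $t+1$ would be early with $T_{t+1}<T_t$. It remains to show that $\sum_t\mathbb P(\mathcal E_t)\le1/4$.

*Step 2: a law that ignores $\sigma_t$.* Fix $t$. Define a law $\mathbb P'$ with the same secrets, states and learner, but with a modified reward rule. The rule omits $\kappa_t$ from the true keys and replaces $\sigma_t$ by $0$ in $w_{t-1}$ and $w_{t+1}$. Hits are defined as before.

Under $\mathbb P'$, the secret $\sigma_t$ is independent of all states and actions. Lemma B.4 then gives
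$$\mathbb P'(\mathcal E_t)\le Q^2/|\mathcal C|+2^{-b}\le2Q^2e^{-b/8}.$$

*Step 3: change of measure.* Compare the two reward means in a given episode:

- if it hits $\kappa_t$, they differ by at most $C\eta\ell$;
- if it hits $\kappa_{t-1}$ or $\kappa_{t+1}$ but not $\kappa_t$, they can differ only when $i\ge1$, and then by at most $C\eta\sqrt b$;
- otherwise they are equal.

Let $\delta_j$ be the $\chi^2$-divergence of the true reward law from the modified one in episode $j$. Both means lie in $[-1/2,1/2]$, so $\delta_j$ is at most $4/3$ times their squared difference. On $\mathcal E_t$, for small $c_1$,
$$\sum_{j\le T_t}\delta_j\le C\eta^2\big(\ell^2n_0+b(n_1+n_0)\big)\le Cc_1b\le b/32.$$

Let $\mathcal L_j$ be the likelihood ratio $d\mathbb P/d\mathbb P'$ after $j$ episodes, in a filtration that includes the secrets and the learner's random seed. The quantity $\delta_j$ is determined before the $j$-th reward is drawn. Hence $\mathcal L_j^2/\prod_{j'\le j}(1+\delta_{j'})$ is a $\mathbb P'$-martingale with mean $1$. Stopping it at $T_t\wedge n$ and applying the Cauchy–Schwarz inequality gives
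$$\mathbb P(\mathcal E_t)^2=\big(\mathbb E'[\mathcal L_{T_t\wedge n}\mathbf 1_{\mathcal E_t}]\big)^2\le\mathbb E'\Big[\mathbf 1_{\mathcal E_t}\prod_{j\le T_t\wedge n}(1+\delta_j)\Big]\le2Q^2e^{b/32-b/8}.$$
Since $\ell\le Q$, we obtain $\sum_t\mathbb P(\mathcal E_t)\le2Q^2e^{-b/32}$. This is at most $1/4$ when $b/\log Q$ is large. ∎

### Main Theorem

*Proof of Theorem 4.5.* Claim 1 is Lemma B.3. For claim 2, consider a learner that outputs $\widehat\theta$ after at most $n-n_0$ episodes. Extend it by $n_0$ further episodes, in each of which it plays the bucket of the key $(\ell,\widehat\sigma(\widehat\theta/\Gamma))$.

By Lemma B.3, $\nabla J(\theta)=20\epsilon\,\nabla\Psi(\theta/\Gamma)$. If $\|\nabla J(\widehat\theta)\|<2\epsilon$, Lemma B.2 shows that all the added episodes hit $\kappa_\ell$. By Lemma B.5, this happens with probability at most $1/4$.

Hence $\mathbb E\|\nabla J(\widehat\theta)\|^2\ge3\epsilon^2$ on average over the secrets, and therefore for at least one instance. Finally,
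$$n-n_0\ge\frac{\ell n_1}4\ge\frac{c_1\ell}{8\eta^2}\ge\frac{c_*\ell}{\epsilon^2\log^2W}$$
for small $c_*$. ∎
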